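# Finite-Sample Bayes Factors and Consistency Thresholds for Power-Expected-Posterior Priors in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** Fouskakis, Ntzoufras and Draper (2015) showed that, for models of fixed dimension and large $n$, the power-expected-posterior Bayes factor with the Jeffreys baseline (*J-PEP*) behaves like BIC and is therefore consistent. They conjectured consistency for the $g$-prior baseline (*Z-PEP*). We (1) replace their approximation by a closed form that is correct up to an absolute constant factor for every sample size, model dimension and data set; (2) obtain a similar form for Z-PEP and prove the conjecture; and (3) give thresholds for consistency over all $2^p$ models, allowing any $p\le n-2$ and true models of size proportional to $n$. The threshold for the number of inactive covariates is sharp in its exponent. It depends on the signal strength and on the baseline prior, and it shows that J-PEP, Z-PEP and BIC are asymptotically different procedures. For example, take $n/2$ orthogonal effects of unit size and $n^u$ inactive covariates. BIC fails for $u>1/4$, while the thresholds for Z-PEP and J-PEP are $u=1/\sqrt8$ and $u=2/(1+\sqrt{17})$.

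*Keywords:* Bayes factors; Bayesian variable selection; BIC; Consistency; $g$-prior; Growing dimension; Power-expected-posterior priors

*Note:* Abbreviations are listed after the Discussion.

## 1 Introduction

The power-expected-posterior (PEP) priors of Fouskakis, Ntzoufras and Draper (2015), hereafter FND, modify the expected-posterior priors of Pérez and Berger (2002) so that the imaginary data carry one unit of information. Their main theoretical support is Theorem 1 of FND: for two fixed models and large $n$,
$$-2\log BF^{J\text{-}PEP}_{\ell k}\approx BIC_\ell-BIC_k. \tag{1}$$
This leaves three questions open. How large is the error in (1), particularly when the number of covariates $p$ is close to $n$, a setting for which PEP priors are recommended? Is Z-PEP consistent, as conjectured in Section 6 of FND? And when does the posterior probability of the true model tend to one if the model space grows? This paper addresses all three.

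Two features of the results should be noted.

- The priors are those of FND, with their default choices of training sample, power parameter and $g$. Nothing is retuned for high dimension.
- No bound is placed on the size of the competing models. Models with a single residual degree of freedom are included.

Sections 1.1 and 1.2 give notation and earlier work. Section 2 derives the finite-sample formulas and compares them with BIC. Section 3 proves the consistency thresholds, Section 4 works out three examples, and Section 5 discusses what remains open.

### 1.1 PEP Bayes factors in Gaussian linear models

The design matrix $X$ consists of an intercept and $p\le n-2$ covariates, and has full column rank. A model is a set $S\subseteq\{1,\dots,p\}$, and always includes the intercept. It has design matrix $X_S$, hat matrix $H_S$, dimension $d_S=|S|+1$ and residual sum of squares $RSS_S$, assumed positive. The subscript $0$ denotes the constant model, which is the reference model. Put
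$$\nu=n-1,\qquad r_S=n-d_S,\qquad x_S=n\,\frac{RSS_S}{RSS_0}=n(1-R_S^2)\in(0,n],$$
and $BIC_S=n\log RSS_S+d_S\log n$. As in FND, the imaginary sample has size $n$ and design $X$, and the power parameter is $\delta=n$.

For J-PEP, substitute $t=\sin^2\phi$ in the Bayes factor of FND, Section 4. With $r=r_S$, $x=x_S$ and $B$ the Beta function, this gives
$$BF^{J}_{S0}=\frac1{B(r/2,r/2)}\int_0^1(n+t)^{r/2}(1-t)^{r/2}\Big(1+\frac xt\Big)^{-\nu/2}\frac{dt}{t(1-t)}. \tag{2}$$

For Z-PEP the baseline is the $g$-prior with $g=n^2$, together with an Inverse-Gamma prior $IG(a,b)$ on the variance. Here $a,b>0$ are fixed (FND use $a=b=0.01$). Put $w=n/(n+1)$ and $N=a+n/2$. By FND, Section 2.2, the marginal likelihood $m^Z_S(y)$ is the density of $y$ in the hierarchy
$$\begin{aligned}
\sigma_0^2&\sim IG(a,b),& y^*\mid\sigma_0^2&\sim \mathcal N\big(0,\sigma_0^2(nI+n^2H_0)\big),\\
\sigma_S^2\mid y^*&\sim IG\big(N,\,b+\tfrac12y^{*T}(nI+n^2H_S)^{-1}y^*\big),& y\mid y^*,\sigma_S^2&\sim \mathcal N\big(wH_Sy^*,\sigma_S^2(I+wnH_S)\big).
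\end{aligned} \tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

### 1.2 Earlier work

Fouskakis and Ntzoufras (2016a) give the details of (1) in fixed dimension, and Fouskakis and Ntzoufras (2022) represent J-PEP as a mixture of $g$-priors. The closest work in growing dimension is Fouskakis, Innocent and Pericchi (2020), who study one Bayes factor at a time, between a fixed submodel and a growing full model. With a $g$-prior baseline, fixed-dimensional consistency is known for variants that condition on a common variance and are conjugate (Fouskakis and Ntzoufras 2016b; Fouskakis, Ntzoufras and Perrakis 2020). Those priors differ from (3), in which the variance also depends on the imaginary data.

For the full model space, Moreno, Girón and Casella (2015) treat $g$-priors, Zellner–Siow priors and intrinsic priors with a fixed true model. They find the threshold $p\approx n^{1/2}$ under Bernoulli model priors, and consistency for $p=O(n)$ under the beta-binomial prior. Our Corollary 2 contains the PEP counterpart of these consistency results. Theorem 3 shows how the exponent changes when the true model or the signal is large.

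Narisetty and He (2014) and Yang, Wainwright and Jordan (2016) allow $p>n$, using priors tuned to $p$. We borrow from this literature the standard devices of comparing a model with its union with the true model, and of summing over the numbers of added and omitted covariates.

## 2 Finite-sample form of the PEP Bayes factors

Both baselines lead to the same integral. For $\frac12\le\alpha\le\gamma$ and $x>0$, let
$$I(\alpha,\gamma;x)=\int_0^1(1-t)^\alpha\Big(1+\frac xt\Big)^{-\gamma}\frac{dt}{t(1-t)},\qquad F(\alpha,\gamma;x)=\min_{0<t<1}\Big\{\gamma\log\Big(1+\frac xt\Big)-\alpha\log(1-t)\Big\}.$$
The minimizer $\hat t$ satisfies
$$\frac{\alpha\hat t}{1-\hat t}=\frac{\gamma x}{x+\hat t},\qquad\text{that is,}\qquad \hat t=\frac{\sqrt{(\alpha+\gamma)^2x^2+4\alpha\gamma x}-(\alpha+\gamma)x}{2\alpha}, \tag{4}$$
so $F$ is an elementary function. Put $\kappa(\alpha,\gamma;x)=\alpha\hat t$ and $\Lambda(\kappa)=\log(1+\kappa^{-1/2})$. A dot denotes differentiation with respect to $\log x$. We need four properties.

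- **(P1)** $0\le\partial F/\partial\alpha=-\log(1-\hat t)\le\log(1+\gamma/\alpha)$.
- **(P2)** $\dfrac{\partial\log\kappa}{\partial\log\alpha}\in[0,1]$, $\ \dfrac{\partial\log\kappa}{\partial\log x}\in[0,\tfrac12]$, and $\dfrac{d\log\Lambda}{d\log\kappa}\in[-\tfrac12,0]$.
- **(P3)** $F$ is increasing and concave in $x$. The function $\dot F=\gamma x/(x+\hat t)=\kappa/(1-\hat t)$ increases in $x$, the function $\dot F/x$ decreases, and $\gamma x/(1+x)\le\dot F\le\gamma$.
- **(P4)** $\gamma\log(1+x)\le F(\alpha,\gamma;x)\le F(\gamma,\gamma;x)=2\gamma\operatorname{arsinh}\sqrt x\le\gamma\log\{4(1+x)\}$.

The derivatives of $F$ follow from the envelope theorem and (4). Concavity holds because $F$ is a minimum of concave functions of $x$. For (P2), write (4) as $\log\alpha+\log\hat t-\log(1-\hat t)+\log(1+\hat t/x)=\log\gamma$. With $v=\hat t/(x+\hat t)\le1$, the left side has derivative at least $1+v$ in $\log\hat t$, and derivative $-v$ in $\log x$. The bound for $\Lambda$ is the inequality $u/(1+u)\le\log(1+u)$. The identity in (P4) follows on substituting $\hat t=\sqrt{x^2+x}-x$.

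**Lemma 1:** *With absolute constants, $I(\alpha,\gamma;x)\asymp e^{-F(\alpha,\gamma;x)}\Lambda(\kappa(\alpha,\gamma;x))$.*

*Proof.* Substitute $v=\operatorname{logit}t-\operatorname{logit}\hat t$, and put $t'=x(1-\hat t)/(x+\hat t)$. Then $\alpha\hat t=\gamma t'=\kappa$, $\hat t+t'\le1$, and $I=e^{-F}\int_{\mathbb R}e^{-h(v)}dv$, where
$$h(v)=\alpha\log\{1+\hat t(e^v-1)\}+\gamma\log\{1+t'(e^{-v}-1)\}$$
is convex with $h(0)=h'(0)=0$.

Since $h(v)\le\kappa(e^v+e^{-v}-2)\le\kappa(e^{|v|}-1)^2$, we have $h\le1$ for $|v|\le\Lambda(\kappa)$. This gives the lower bound.

For the upper bound, note that $h''(0)=\kappa(2-\hat t-t')\ge\kappa$ and $|h'''|\le h''$. Hence $h''\ge\kappa/e$ on $[-1,1]$, and convexity gives $h(v)\ge\kappa\min(v^2,|v|)/(2e)$. If $\kappa\ge\frac14$, the integral is thus at most $C\kappa^{-1/2}\le C\Lambda(\kappa)$.

If $\kappa<\frac14$ and $v\ge\log(1/\kappa)$, then $\hat t\le2\kappa$ gives
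$$h'(v)\ge\frac{\kappa e^v}{1+2\kappa e^v}-\kappa\ge\frac1{12}.$$
In the same way, $h'(v)\le-\frac1{12}$ for $v\le-\log(1/\kappa)$. The integral is then at most $2\log(1/\kappa)+24\le C\Lambda(\kappa)$. ∎

### 2.1 The Jeffreys baseline: J-PEP

**Theorem 1:** *For all $n$, all models $S$ and all data, with absolute constants,*
$$BF^J_{S0}\asymp Q^J_S:=\sqrt{r_S}\,(4n)^{r_S/2}\,e^{-F(r_S/2,\,\nu/2;\,x_S)}\,\Lambda\big(\kappa(r_S/2,\nu/2;x_S)\big).$$

*Proof.* In (2) we have $1\le(1+t/n)^{r/2}\le e^{1/2}$, and Stirling's formula gives $1/B(r/2,r/2)\asymp2^r\sqrt r$. Apply Lemma 1. ∎

### 2.2 The $g$-prior baseline: Z-PEP

The difficulty in (3) is that the same imaginary coordinates enter both the mean of $y$ and the law of $\sigma_S^2$. We bound the density of the variance above and below by expressions that leave these coordinates Gaussian. Put
$$\mathcal E_S=1+\frac{n+\|y\|^2/n}{RSS_S},\qquad Q^Z_S=\frac{n^{r_S/2}}{B(r_S/2,N)}\,e^{-2N\operatorname{arsinh}\sqrt{x_S}}\,\Lambda\big(\kappa(N,N;x_S)\big).$$

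**Theorem 2:** *Let $n\ge4$. There are a constant $C=C(a,b)$ and a factor $W_n(y)$, common to all models, such that for all $S$ and all data*
$$-C\mathcal E_S\le\log\frac{m^Z_S(y)}{W_n(y)\,Q^Z_S}\le C+\tfrac12\mathbf 1\{r_S=1\}\log n.$$

*Proof.* Write $k=|S|$, $r=r_S$, $x=x_S$, $\tau=\sigma_S^{-2}$ and $\tau_0=\sigma_0^{-2}$. Use orthonormal coordinates on the ranges of $H_0$, $H_S-H_0$ and $I-H_S$, which have dimensions $1$, $k$ and $r$. In these coordinates write $y=(y_0,y_1,y_2)$ and
$$y^*=\big(\sqrt{n+n^2}\,V_0,\ \sqrt n\,V_1,\ \sqrt n\,V_2\big),\qquad V\mid\tau_0\sim \mathcal N(0,I/\tau_0).$$
Given $y^*$, the precision $\tau$ is Gamma with shape $N$ and rate $(\omega+\|V_2\|^2)/2$, where
$$\omega=2b+V_0^2+(1-w)\|V_1\|^2.$$

*Step 1: bounds on the density of $\tau$.* The vector $V_2$ affects $y$ only through $\tau$. Integrating it out, the density of $\tau$ given $(\tau_0,V_0,V_1)$ is
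$$f_\omega(\tau)=f_0(\tau)\,e^{-\omega\tau/2}\,\frac{E\{\omega(\tau+\tau_0)+\chi^2_r\}^N}{E(\chi_r^2)^N},\qquad f_0(\tau)=\frac{\tau^{N-1}\tau_0^{r/2}}{B(r/2,N)(\tau+\tau_0)^{N+r/2}}.$$
For $r\ge2$ and $u\ge0$ we have $E(u+\chi_r^2)^N\le e^{u/2}E(\chi^2_r)^N$. To see this, bound $v^{r/2-1}$ by $(u+v)^{r/2-1}$ in the defining integral and shift the variable. Therefore
$$e^{-\omega\tau/2}f_0\le f_\omega\le e^{\omega\tau_0/2}f_0. \tag{5}$$
For $r=1$ the lower bound is unchanged. Since $\chi_1^2$ is stochastically smaller than $\chi_2^2$, the upper bound then holds with the extra factor $E(\chi_2^2)^N/E(\chi_1^2)^N\le C\sqrt n$.

*Step 2: the upper bound.* Let $\bar m$ be the integral defining $m^Z_S(y)$, with $f_\omega$ replaced by $e^{\omega\tau_0/2}f_0$. The factor $e^{\omega\tau_0/2}$ has three effects:

- it cancels $e^{-b\tau_0}$ in the prior of $\tau_0$;
- it turns the density of $V_0$ into $(\tau_0/2\pi)^{1/2}$, so that integrating the density of $y_0$ over $V_0$ gives a constant;
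- it turns the density of $V_1$ into $w^{-k/2}$ times the $\mathcal N(0,I/(w\tau_0))$ density.

Put $t=\tau_0/(\tau+\tau_0)$. After integration over $V_1$, the vector $y_1$ has the $\mathcal N(0,\tau^{-1}(1+wn/t)I)$ density. Up to a factor common to all models,
$$\bar m\propto\frac{w^{-k/2}}{B(r/2,N)}\iint t^{N-k/2}(1-t)^{\nu/2}\Big(1+\frac{wn}t\Big)^{-k/2}\tau^{N-1}e^{-\tau\Sigma_t/2}\,d\tau\,\frac{dt}{t(1-t)},$$
where
$$\Sigma_t=\|y_2\|^2+\frac{\|y_1\|^2}{1+wn/t}=RSS_0\,\frac{t+wx}{t+wn}\ge RSS_S.$$
Integration over $\tau$ gives
$$\bar m\propto\frac{w^{-k/2}}{B(r/2,N)}\int_0^1(t+wn)^{N-k/2}(1-t)^{\nu/2}\Big(1+\frac{wx}t\Big)^{-N}\frac{dt}{t(1-t)}. \tag{6}$$
Here $w^{N}\asymp1$, $|t+wn-n|\le1$ and $N-k/2=r/2+a+\frac12$. The right side of (6) is therefore of order $n^{r/2+a+1/2}I(\nu/2,N;x)/B(r/2,N)$. By Lemma 1, (P1) and (P2),
$$I(\nu/2-1,N;x)\asymp I(\nu/2,N;x)\asymp I(N,N;x). \tag{7}$$
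Lemma 1 and (P4) now give $\bar m\asymp W_n(y)Q_S^Z$, and Step 1 gives the upper bound.

*Step 3: the lower bound.* Let $\bar E$ denote expectation under the normalized integrand of $\bar m$. By (5) and Jensen's inequality,
$$\log(m^Z_S/\bar m)\ge-\tfrac12\bar E\{\omega(\tau+\tau_0)\}=-\tfrac12\bar E\{\omega\tau/(1-t)\}.$$
Under $\bar E$, given $(t,\tau)$, the variables $V_0$ and $V_1$ are Gaussian. The first has squared mean at most $2y_0^2/n^2$ and variance at most $C/\tau$. The mean of the second has squared norm at most $4\|y_1\|^2/n$, and each of its coordinates has variance at most $4/\tau$. Since $1-w=1/(n+1)$,
$$\bar E(\omega\mid t,\tau)\le C(1+\|y\|^2/n^2+1/\tau).$$
Also $\bar E(\tau\mid t)=2N/\Sigma_t\le2N/RSS_S$, and $\bar E\{1/(1-t)\}\le C$ by (6) and (7). Hence $\bar E\{\omega\tau/(1-t)\}\le C\mathcal E_S$. ∎

### 2.3 Connection between J-PEP, Z-PEP and BIC

We now treat the two priors together. Fix a model $T$ and put
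$$(\alpha,\gamma)=(r_T/2,\nu/2)\ \text{ for J-PEP},\qquad(\alpha,\gamma)=(N,N)\ \text{ for Z-PEP}.$$
Write $\varphi(x)=F(\alpha,\gamma;x)$ and $\kappa(x)=\kappa(\alpha,\gamma;x)$. For J-PEP, every $\mathcal E_S$ below is to be read as $1$.

**Lemma 2:** *Suppose that $n\ge4$ and $r_T\ge c_0n$. For either prior and every $S$,*
$$\log BF_{ST}=\frac{d_T-d_S}2\log n+\varphi(x_T)-\varphi(x_S)+\log\frac{\Lambda(\kappa(x_S))}{\Lambda(\kappa(x_T))}+\mathcal R, \tag{8}$$
*where $-C(\mathcal E_S+|d_S-d_T|)\le \mathcal R\le C(\mathcal E_T+|d_S-d_T|)$ and $C=C(c_0,a,b)$. The ratio of $\Lambda$'s lies between $1$ and $(x_T/x_S)^{1/4}$.*

*Proof.* In $\log Q_S-\frac12r_S\log n$, hold $x_S$ fixed and move the degrees of freedom $r$ continuously from $r_S$ to $r_T$. The derivative in $r$ is at most $C+\log(1+n/r)$ in absolute value. For J-PEP this follows from (P1) and (P2). For Z-PEP it follows from the digamma bounds $\log u-1/u\le\psi(u)\le\log u$.

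The function $\log(1+n/r)$ is decreasing. Its average between $r_S$ and $r_T$ is therefore at most its average on $(0,r_T)$, which is bounded. The total change is thus at most $C|d_S-d_T|$, and (8) follows from Theorems 1 and 2. When $r_S=1$, the extra term in Theorem 2 is at most $C(1+|d_S-d_T|)$. The last assertion follows from (P2). ∎

**Corollary 1:** *For either prior, uniformly in $n\ge4$, $S$ and the data,*
$$-2\log BF_{S0}=BIC_S-BIC_0+2n\log\frac{1+\sqrt{1+1/x_S}}2+O\Big(d_S+\log\frac1{1-R_S^2}+\mathcal E_S\Big).$$
*In particular, if $n\to\infty$ with $d_S$ and $\mathcal E_S$ bounded, the error of the BIC approximation is bounded if and only if $R^2_S$ stays bounded away from one.*

*Proof.* Take $T=\emptyset$ in Lemma 2, so that $\varphi(x)=2\gamma\operatorname{arsinh}\sqrt x$ with $\gamma=n/2+O(1)$. By (P3), replacing $\gamma$ by $n/2$ changes $\varphi(n)-\varphi(x_S)$ by $O(\log(n/x_S))$. Now use
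$$2\operatorname{arsinh}\sqrt x=\log4x+2\log\frac{1+\sqrt{1+1/x}}2.$$
The correction to BIC lies between $\frac n2\log(1+1/x_S)$ and $n\log(1+1/x_S)$. It is therefore at most $1/(1-R_S^2)$, and it is of larger order than $\log\{1/(1-R_S^2)\}$ when $n\to\infty$ and $R_S^2\to1$. ∎

## 3 Consistency over the full model space

### 3.1 Setup and thresholds

Fix $\eta\in(0,\frac12)$, $A>0$ and $\sigma>0$. Let $y=\mu+\sigma\varepsilon$, with $\varepsilon\sim \mathcal N(0,I)$ and $\mu=X_T\beta_T$. The design, $p$, the true model $T$ and $\beta_T$ may all vary with $n$. Put $s=|T|$ and $q=p-s$. Throughout this Section we assume
$$p\le n-2,\qquad s\le(1-\eta)n,\qquad\text{and, for Z-PEP only,}\quad\|\mu\|\le An.$$

Each model with $k$ covariates has prior probability $\pi_k$. We consider two choices:

- the *Bernoulli* prior $\pi_k\propto\rho^k$, with $n^{-A}\le\rho\le1$, where $\rho=1$ is the uniform prior used by FND;
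- the *beta-binomial* prior $\pi_k\propto\binom pk^{-1}$, for which we put $\rho=(s+1)/\max(q,1)$.

In both cases $\rho=\pi_{s+1}/\pi_s$ when $q\ge1$.

For a model $S$, write $i=|S\setminus T|$, $j=|T\setminus S|$ and $D_S=\|(I-H_S)\mu\|^2/\sigma^2$. With $\varphi$ as in Section 2.3, define the non-random quantities
$$\xi=\frac{n\,r_T}{\nu+D_0},\qquad\theta=\frac{2\dot\varphi(\xi)}{r_T},\qquad\bar\theta=\max(1,\theta),$$
$$G(D)=\varphi\big(\xi(1+D/r_T)\big)-\varphi(\xi),\qquad L_j=\log\Big\{\binom sj\,n^{j/2}\,\frac{\pi_{s-j}}{\pi_s}\Big\}.$$
Here $\xi$ is the typical value of $x_T$, and $\theta/2$ is the gain in log Bayes factor per unit reduction of $RSS/\sigma^2$ near the true model. The loss caused by a lack of fit $D$ is $G(D)$, and $L_j$ is the total reward for omitting $j$ covariates. With $z=\xi/(1+\xi)$ and $\bar r=r_T/\nu$, equation (4) gives
$$\theta^J=\frac{(1-\bar r)z+\sqrt{(1-\bar r)^2z^2+4\bar rz}}{2\bar r},\qquad\theta^Z=\frac{2N}{r_T}\sqrt z. \tag{9}$$

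**Theorem 3:** *The following hold for J-PEP and for Z-PEP, under either model prior. Conditions are required for all large $n$, and limits of $P(T\mid y)$ are in probability.*

*(a) There is a constant $K=K(\eta,A)$ such that $P(T\mid y)\to1$ whenever*
$$\rho\,q^{\bar\theta}\le n^{1/2-\eta} \tag{10}$$
*and every $S$ with $j\ge1$ and $i\le Kj$ satisfies*
$$G(D_S)\ge L_j+\eta j\log n\qquad\text{and}\qquad D_S\ge Kj\log p. \tag{11}$$

*(b) Suppose that $\rho\,q^{\bar\theta}\ge n^{1/2+\eta}$. Suppose also that either $\theta\le1$, or the largest absolute partial correlation, given $X_T$, between two inactive covariates tends to zero. Then $P(T\mid y)\to0$.*

*(c) Suppose that $\|\mu\|$ grows at most polynomially in $n$. Suppose also that, for some $j=j_n\ge1$, there is a non-empty family $\mathcal S$ of subsets of $T$ of size $s-j$ such that*
$$G(D_S)\le\log\big(|\mathcal S|\,n^{j/2}\pi_{s-j}/\pi_s\big)-\eta j\log n\qquad\text{for all }S\in\mathcal S.$$
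*Then $P(T\mid y)\to0$.*

Part (b) shows that the exponent in (10) is sharp. Part (c), with $\mathcal S$ consisting of all subsets of size $s-j$, does the same for the level $L_j$ in (11).

### 3.2 Preliminary bounds

Under either model prior, $\pi_{k+1}/\pi_k$ is non-decreasing in $k$, and $\pi_{s+i}/\pi_s\le i!\,(e\rho)^i$. For the beta-binomial prior the latter follows from $s+l\le(s+1)l$ for $l\ge1$ and $q!/(q-i)!\ge(q/e)^i$. That prior also satisfies $\binom sj\pi_{s-j}/\pi_s=\binom{q+j}j$. Hence in both cases
$$\frac{\pi_{s+i-j}}{\pi_s}\le i!\,(e\rho)^i\,\frac{\pi_{s-j}}{\pi_s},\qquad0\le L_j\le(A+2)j\log n. \tag{12}$$
By (P3), $\theta$ is bounded, and $G$ is increasing and concave with $G(0)=0$. Moreover
$$\gamma\log(1+zD/r_T)\le G(D)\le\theta D/2. \tag{13}$$

**Lemma 3:** *Fix $\epsilon\in(0,1)$. With probability tending to one, the following hold simultaneously, with non-random $o(1)$ terms.*

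- **(E1)** *$RSS_T=(1+o(1))\sigma^2r_T$, $\ x_T=(1+o(1))\xi$, and $\mathcal E_T\le C$.*
- **(E2)** *For $1\le i\le q$,*
$$\sum_{U\supset T,\ |U\setminus T|=i}\Big(\frac{RSS_T}{RSS_U}\Big)^{r_U/2}\le\binom qi(\log n)^{3i}.$$
- **(E3)** *For all $S\ne T$,*
$$(RSS_S-RSS_T)/\sigma^2\ge(1-\epsilon)D_S-8(1+1/\epsilon)(i+j)\log(p\log n).$$
- **(E4)** *$RSS_S\ge\sigma^2n^{-0.01}$ for all $S$, and $RSS_S\ge\sigma^2\sqrt n$ whenever $r_S\ge n^{0.9}$.*

*Proof.* (E1) follows from Chebyshev's inequality, applied to the possibly non-central chi-squared variables $RSS_T/\sigma^2$, $RSS_0/\sigma^2$ and $\|y\|^2/\sigma^2$.

For (E2), the ratio $RSS_U/RSS_T$ has the Beta$(r/2,i/2)$ distribution, where $r=r_U$. Put $\zeta=1/\log n$. Then
$$B(\zeta r/2,i/2)=\zeta^{-1}\int_0^\infty e^{-rv/2}(1-e^{-v/\zeta})^{i/2-1}dv\le\zeta^{-i}B(r/2,i/2),$$
because $1-e^{-v}\le1-e^{-v/\zeta}\le(1-e^{-v})/\zeta$. Thus $E(RSS_T/RSS_U)^{(1-\zeta)r/2}\le(\log n)^i$. By Markov's inequality,
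$$\sum_U(RSS_T/RSS_U)^{(1-\zeta)r/2}\le\binom qi(\log n)^{2i}\qquad\text{for all }i,$$
except with probability at most $\sum_{i\ge1}(\log n)^{-i}\to0$. Raise both sides to the power $1/(1-\zeta)$. The left side then dominates the sum in (E2). The right side grows by a factor at most $(n^{2i})^{2\zeta}=e^{4i}\le(\log n)^i$.

For (E3), expand $RSS_S$ and use $H_S\le H_{S\cup T}$ to get
$$(RSS_S-RSS_T)/\sigma^2\ge D_S+2\sqrt{D_S}\,Z_S-Y_S\ge(1-\epsilon)D_S-Z_S^2/\epsilon-Y_S,$$
where $Z_S\sim \mathcal N(0,1)$ and $Y_S=\varepsilon^T(H_{S\cup T}-H_T)\varepsilon\sim\chi_i^2$. We have $P(Z_S^2>u)\le2e^{-u/2}$ and $P(Y_S>u)\le2^{i/2}e^{-u/4}$. At most $p^l$ models have $i+j=l$. Take $u=8l\log(p\log n)$ and sum over $l\ge1$.

The first claim in (E4) need only be checked for the full model, for which $RSS/\sigma^2$ is stochastically at least $\chi_1^2$. For the second, at most $\binom\nu r\le(en/r)^r$ models have $r_S=r$. For each of them, if $r\ge n^{0.9}$,
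$$P(RSS_S\le\sigma^2\sqrt n)\le P(\chi^2_r\le\sqrt n)\le(e\sqrt n/r)^{r/2}.$$
The union bound is at most $\sum_{r\ge1}(e^{3/2}n^{-0.1})^r\to0$. ∎

By (P3) and (E1), $\dot\varphi(vx_T)/\dot\varphi(v\xi)\to1$ uniformly in $v>0$. Consequently
$$\varphi\big(x_T(1+D/r_T)\big)-\varphi(x_T)=(1+o(1))\,G(D)\qquad\text{uniformly in }D\ge0. \tag{14}$$

### 3.3 Proof of Theorem 3

Write $PO_S=(\pi_{|S|}/\pi_s)BF_{ST}$, so that $1/P(T\mid y)=1+\sum_{S\ne T}PO_S$. Put
$$\epsilon=\frac{\eta}{10(A+3)},\qquad K_1=\max\Big\{10,\frac{2(A+2)}\eta\Big\}.$$
We work on the event of Lemma 3, with $n$ large. All $o(1)$ terms are uniform over models.

**Part (a).** We take $K\ge K_1$, write $U=S\cup T$, and divide the models $S\ne T$ into three classes.

*Class 1: $j\ge1$ and $i\le K_1j$.* By (11), (12) and (13), $D_S\ge cj\log n$. Choose $K$ large in terms of $\epsilon$ and $K_1$. Then (11) and (E3) give $RSS_S-RSS_T\ge(1-3\epsilon)\sigma^2D_S$, and hence
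$$x_S/x_T\ge1+(1-4\epsilon)D_S/r_T.$$
By (14), the concavity of $G$, (11) and (12),
$$\varphi(x_S)-\varphi(x_T)\ge(1-5\epsilon)G(D_S)\ge L_j+\tfrac12\eta j\log n.$$
There are $\binom qi\binom sj$ models with given $(i,j)$. By Lemma 2 and (12), the sum of $PO_S$ over this class is at most
$$\sum_{i\ge0}\Big(\frac{C\rho q}{\sqrt n}\Big)^i\ \sum_{j\ge1}\big(Cn^{-\eta/2}\big)^j,$$
which tends to zero by (10).

*Class 2: $i>K_1j$ and $r_U\ge n/\sqrt{\log n}$.* We have $x_U\le\min(x_S,x_T)$, and $\dot\varphi$ is increasing. Lemma 2 therefore gives
$$BF_{ST}\le C^i\,n^{-(i-j)/2}\,(RSS_T/RSS_U)^{\dot\varphi(x_T)+1/4}.$$
Since $r_T=r_U+i$, the last exponent is at most $\lambda_ir_U/2$, where
$$\lambda_i=(\bar\theta+o(1))(1+i/r_U)$$
and the $o(1)$ term is taken non-negative. As $\lambda_i\ge1$, (E2) gives
$$\sum_{U:\,|U\setminus T|=i}\Big(\frac{RSS_T}{RSS_U}\Big)^{\lambda_ir_U/2}\le\Big\{\binom qi(\log n)^{3i}\Big\}^{\lambda_i}\le\binom qi^{\bar\theta}n^{o(1)i}\le\frac{q^{\bar\theta i}\,n^{o(1)i}}{i!}.$$
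The middle inequality uses $\lambda_i=O(\sqrt{\log n})$, $\log\binom qi\le i\log n$, and
$$\frac i{r_U}\log\binom qi\le\frac{in}{r_U}\le i\sqrt{\log n}.$$
For given $U$ and $j$ there are $\binom sj$ models $S$. By (12), (10) and the choice of $K_1$, the models with given $(i,j)$ contribute at most
$$e^{L_j}\big(\rho\,q^{\bar\theta}\,n^{-1/2+o(1)}\big)^i\le n^{-(\eta/2-o(1))i}.$$
The sum over $i\ge1$ and $0\le j<i$ tends to zero.

*Class 3: $i>K_1j$ and $r_U<n/\sqrt{\log n}$.* Here $q\ge i=(1-o(1))r_T$. By (E1) and (E4), $x_T/x_S\le n^2$.

Consider first the Bernoulli prior. Condition (10) gives $\rho/\sqrt n\le q^{-\bar\theta}$, and we have $i-j\ge0.9\,i$. By Lemma 2 and (P4),
$$\log PO_S\le-(0.9-o(1))\,\bar\theta\,r_T\log n+\gamma\log(1+x_T)+Cn.$$
If $\xi\le3$, the middle term is $O(n)$. If $\xi>3$, then $\theta r_T\ge1.5\gamma$ by (P3), while the middle term is at most $\gamma\log(1+n)$. In both cases $\log PO_S\le-cn\log n$. There are fewer than $2^n$ models, so the sum tends to zero.

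Under the beta-binomial prior, (10) forces $s+1\le\sqrt n$. Hence $r_S=r_U+j\le2n/\sqrt{\log n}$. We use Theorems 1 and 2 directly. Let $\Lambda_S$ and $\Lambda_T$ be the $\Lambda$-factors in $Q_S$ and $Q_T$. By (P2), $\Lambda_S/\Lambda_T\le n^C$. By (P4),
$$Q_S\le n^{Cr_S}(1+x_S)^{-\gamma}\Lambda_S,\qquad Q_T\ge n^{\gamma-C(s+1)}(1+x_T)^{-\gamma}\Lambda_T.$$
For Z-PEP these bounds also use $1/B(r_S/2,N)\le n^{Cr_S}$ and $B(r_T/2,N)\le C^{s+1}B(N,N)\le C^{s+1}4^{1-N}$.

Put $u_S=\min(1,RSS_S/RSS_T)$. Since $x_T\le n$, we have $(1+x_T)/(1+x_S)\le(1+n)/(1+nu_S)$. The prior ratio is at most $\binom ps\le n^s$. Therefore
$$PO_S\le n^{C(r_S+s)}(1+nu_S)^{-\gamma}.$$
At most $n^r$ models have $r_S=r$. By (E1) and (E4), $nu_S\ge\sqrt n/2$ when $r_S\ge n^{0.9}$, and $nu_S\ge n^{-0.01}/2$ always. The sum over this class is thus at most
$$\exp\big(Cn\sqrt{\log n}-cn\log n\big)+\exp\big(Cn^{0.9}\log n-cn^{0.99}\big)\to0.$$
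This proves (a).

**Part (b).** For $l\notin T$, let $v_l$ be the unit vector along the residual of covariate $l$ on $X_T$. The variables $Z_l=v_l^T\varepsilon$ are standard normal, and their correlations are the partial correlations in the statement. For $S=T\cup\{l\}$ we have $RSS_T-RSS_S=\sigma^2Z_l^2$.

With probability tending to one, $\max_lZ_l^2\le4\log n$. Then $x_S=(1+o(1))\xi$ and $\mathcal E_S\le C$ for all these models, and
$$\varphi(x_T)-\varphi(x_S)\ge\dot\varphi(x_S)\log(x_T/x_S)\ge(1-o(1))\,\theta Z_l^2/2.$$
By Lemma 2,
$$\sum_{l\notin T}PO_{T\cup\{l\}}\ge c\,\rho\,n^{-1/2}\max\Big\{q,\ \exp\big[(1-o(1))\,\theta\max_lZ_l^2/2\big]\Big\}.$$
If $\theta\le1$, the term $q$ makes this diverge.

Otherwise, let $\varrho\to0$ bound the absolute correlations. By Slepian's (1962) inequality, increasing the correlations of a vector of standard normal variables makes its maximum stochastically smaller. Thus $\max_lZ_l$ stochastically dominates $\sqrt\varrho\,Z_0'+\sqrt{1-\varrho}\,\max_{1\le l\le q}Z_l'$, where the $Z_l'$ are independent standard normal variables. It follows that $\max_lZ_l^2\ge2\log q-o_P(\log n)$. The sum is therefore at least $\rho\,q^{\bar\theta}n^{-1/2-o_P(1)}$, which diverges.

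**Part (c).** For $S\in\mathcal S$,
$$(RSS_S-RSS_T)/\sigma^2\le(1+\epsilon)D_S+(1+1/\epsilon)Y_S',\qquad Y_S'=\varepsilon^T(H_T-H_S)\varepsilon\sim\chi^2_j.$$
The expected fraction of $\mathcal S$ with $Y_S'>j\log\log n$ is at most $1/\log\log n$. So, with probability tending to one, at least half of $\mathcal S$ has $Y_S'\le j\log\log n$. For these models, (13), (14) and the concavity of $G$ give
$$0\le\Delta_S:=\varphi(x_S)-\varphi(x_T)\le(1+2\epsilon)G(D_S)+o(j\log n)=O(j\log n).$$

It remains to control the $\Lambda$-ratio in (8). By (P2) and (P3), $\dot\kappa\le\dot\varphi$. Hence $\kappa(x_S)\le\kappa_1(1+\Delta_S)$, where $\kappa_1=\max\{1,\kappa(x_T)\}$. By (P1) and (P3), $\kappa(x_T)\ge cx_T/(1+x_T)$, and this is at least $n^{-C}$ because $\|\mu\|$ is polynomially bounded. Therefore
$$\frac{\Lambda(\kappa(x_T))}{\Lambda(\kappa(x_S))}=\frac{\Lambda(\kappa(x_T))}{\Lambda(\kappa_1)}\cdot\frac{\Lambda(\kappa_1)}{\Lambda(\kappa(x_S))}\le C(\log n)(1+\Delta_S)^{1/2}=n^{o(1)j}.$$
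We also have $\mathcal E_S\le\mathcal E_T$ and $2\epsilon G(D_S)\le\frac15\eta j\log n$. Lemma 2 then gives $PO_S\ge n^{\eta j/2}/|\mathcal S|$ for at least half of $\mathcal S$, and the sum diverges. ∎

### 3.4 Sparse true models and the Z-PEP conjecture

**Corollary 2:** *Let $\|\mu\|\le An$ and $s\le n^{1/2-\eta}$. Use either the beta-binomial prior with any $p\le n-2$, or the uniform prior with $p\le n^{1/2-\eta}$. There is a constant $K'=K'(\eta,A,\sigma)$ such that, if $D_S\ge K'j\log n$ for all $S$ with $j\ge1$ and $i\le K'j$, then $P(T\mid y)\to1$ in probability under both J-PEP and Z-PEP.*

*Proof.* We have $\theta\le2\gamma/r_T=1+O(n^{-1/2})$, so $q^{\bar\theta}\le2q$, and (10) holds with $\eta/2$ in place of $\eta$. The bound on $\|\mu\|$ keeps $z$ away from zero. Since $j\log n=o(n)$, (13) gives $G(D_S)\ge(1-o(1))zK'j(\log n)/2$. By (12), condition (11) holds when $K'$ is large. ∎

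In particular, let $p$ and $\beta_T$ be fixed, with non-zero coefficients for the covariates in $T$, and let $X^TX/n$ have a positive definite limit. Then $\|\mu\|=O(\sqrt n)$, and $D_S\ge cn$ whenever $S\not\supseteq T$. Hence $BF^Z_{ST}\to0$ in probability for every $S\neq T$. This is the conjecture of FND.

## 4 Examples

### 4.1 A true model of size $n/2$

Let $X^TX=nI$, $s=\lfloor n/2\rfloor$ and $q=\lfloor n^u\rfloor$, with $0<u<1$. Let the intercept be zero and every active coefficient equal $\sigma$, and use the uniform prior. Then $D_S=jn$, $\xi\to1$, $z\to\frac12$ and $\bar r\to\frac12$.

By (13), $G(D_S)\ge(1-o(1))\frac n2\log(1+j)$. For $j\le n^{0.9}$ this is at least $cn$, while $L_j+\eta j\log n=o(n)$. For larger $j$ it is at least $(0.45-o(1))n\log n$, while $L_j\le\frac14n\log n+n$. Thus (11) holds for all small $\eta$.

By (9), $\theta^J\to(1+\sqrt{17})/4$ and $\theta^Z\to\sqrt2$. Theorem 3(a) and (b) give the following thresholds.

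| Prior | $P(T\mid y)\to1$ | $P(T\mid y)\to0$ |
|---|---|---|
| J-PEP | $u<2/(1+\sqrt{17})\approx0.390$ | $u>2/(1+\sqrt{17})$ |
| Z-PEP | $u<1/\sqrt8\approx0.354$ | $u>1/\sqrt8$ |

Adding the best inactive covariate lowers $n\log RSS$ by $(4u+o_P(1))\log n$, so BIC fails as soon as $u>1/4$. At $u=0.3$ both PEP procedures are consistent and BIC is not. At $u=0.37$ only J-PEP is consistent.

### 4.2 A nearly saturated design

Let $p=n-2$, let the constant model be true with a fixed intercept, and use the beta-binomial prior. By Corollary 2, both PEP procedures are consistent for every sequence of full-rank designs.

The full model has the same prior probability as the constant model, and
$$BIC_{\rm full}-BIC_0=n\log x_{\rm full}-2\log n,$$
where $x_{\rm full}$ converges in distribution to $\chi^2_1$. BIC therefore prefers the full model to the true one with probability tending to $P(\chi_1^2<1)\approx0.68$.

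### 4.3 One very large coefficient

Som, Hans and MacEachern (2014) found that, under mixtures of $g$-priors, a sufficiently large coefficient can cause other active covariates to be dropped. They call this the conditional Lindley paradox. Theorem 3 locates its onset for J-PEP.

Take $p=s=2$, $X^TX=nI$, $\sigma=\beta_2=1$ and $\beta_1=un^{3/2}/\log n$, with zero intercept and the uniform prior. Then $\sqrt\xi\sim(\log n)/(un)$. Omitting the second covariate gives $D_S=n$, and by (P1) and (P4),
$$G(n)\sim(\sqrt2-1)\,n\sqrt\xi\sim\frac{\sqrt2-1}u\log n,\qquad L_1\sim\tfrac12\log n.$$
Models that omit the first covariate have $G(D_S)\ge cn\log n$. By parts (a) and (c), $P(T\mid y)$ tends to one if $u<2(\sqrt2-1)$, and to zero if $u>2(\sqrt2-1)$.

## 5 Discussion

For models of small dimension, PEP Bayes factors measure fit by $2n\operatorname{arsinh}\sqrt{n(1-R^2)}$, whereas BIC uses $n\log(1-R^2)$. Differences between models agree up to a bounded error when $R^2$ stays away from one, which explains (1). They separate at first order when $1-R^2$ is of order $1/n$. A true model of size proportional to $n$, with coefficients of ordinary size, produces exactly this order. In that regime the choice of baseline prior also changes the consistency threshold.

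Three questions are left open.

- Theorem 3 does not decide the boundary case $\rho q^{\bar\theta}=n^{1/2+o(1)}$.
- The constant $K$ in (11) is not optimized. The threshold for omitting covariates is therefore exact only when the first inequality in (11) is the binding one, as in Section 4.3.
- For Z-PEP we assumed $\|\mu\|=O(n)$ to keep $\mathcal E_T$ bounded. For J-PEP, parts (a) and (b) need no such bound.

## Abbreviations used in the paper

BIC = Bayesian information criterion; FND = Fouskakis, Ntzoufras and Draper (2015); PEP = power-expected-posterior; J-PEP and Z-PEP = PEP priors with the Jeffreys and Zellner baselines, respectively; RSS = residual sum of squares.
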